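\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A short proof of the spectral estimates for saddle point matrices\\ in weak constraint 4D-Var}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearised problem in weak constraint four-dimensional variational data assimilation can be posed as a symmetric system with $3\times3$, $2\times2$ or $1\times1$ block structure. Dau\v{z}ickait\.{e}, Lawless, Scott and van Leeuwen bounded the spectra of the three unpreconditioned matrices, assuming positive definite error covariances. Their main estimate concerns the $2\times2$ block matrix. We prove it, with the same hypotheses and constants, by applying Weyl's monotonicity theorem to three matrix inequalities. No block elimination or case distinction is needed. The bounds for the other two matrices follow in the same way. We also recover their theorems on the effect of adding observations, without assuming uncorrelated observation errors.

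\medskip
\noindent{\bf Keywords:} data assimilation, saddle point systems, eigenvalue bounds, Weyl monotonicity, weak constraint 4D-Var.
\end{abstract}

\section{Introduction}

In data assimilation, a model forecast is corrected with measurements in order to estimate the state of a dynamical system such as the atmosphere. The weak constraint four-dimensional variational method (4D-Var) does this over a window of time and allows for errors in the model \cite{Tremolet}. It leads to a sequence of large linear least-squares problems, which are solved iteratively; see \cite{Survey} for an overview.

Each of these problems can be expressed as a linear system in several ways. The normal equations have a positive definite matrix $\A_1$. Fisher and G\"urol \cite{FG} proposed a $3\times3$ block saddle point matrix $\A_3$, which is better suited to parallel computation. Dau\v{z}ickait\.{e}, Lawless, Scott and van Leeuwen \cite{DLSV} introduced an intermediate $2\times2$ block matrix $\A_2$. Since the spectrum influences the convergence of Krylov subspace solvers, they bounded the eigenvalues of all three matrices and studied the effect of adding observations.

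Their bounds for $\A_3$ are an instance of a lemma of Rusten and Winther \cite{RW}, and those for $\A_1$ come from a Rayleigh quotient. The main estimate is their Theorem~6, on $\A_2$. Its proof, the only one we know of, uses energy arguments in the manner of Silvester and Wathen \cite{SW}. One block of an eigenvector is eliminated when the eigenvalue is positive, and the other when it is negative. The resulting inverses are estimated and five quadratic inequalities are solved. One of the bounds needs a further case distinction that depends on the unknown eigenvalue.

We replace this argument by three comparisons in the positive semidefinite order. Two of them place $\A_2$ between matrices with scalar diagonal blocks and give four bounds at once. The third places a shift of $\A_2$ below a semidefinite matrix whose rank is half its order, and gives the remaining bound.

The tools are classical: Weyl's monotonicity theorem, and the spectrum of a saddle point matrix with scalar diagonal blocks (see, e.g., Saunders \cite{Saunders}). The closest shortcut we know of is the $R$-matrix method of Bradley and Greif \cite{BG23}, which also obtains bounds as eigenvalues of a small matrix. It applies to the outer ends of the spectrum but not to the ends nearest zero \cite[Section~4.3.1]{BG26}, whereas the comparisons here treat both. Eigenvalue monotonicity and the spectral gap of block matrices with this sign pattern are studied by Veseli\'c and Veseli\'c \cite{VV}. Our contribution is the choice of comparisons, particularly the third, that yields the whole theorem.

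Section~\ref{sec:da} defines the three matrices. Section~\ref{sec:eig} contains the proofs, with Theorems~\ref{th:3change}--\ref{th:1bounds} numbered as their counterparts in \cite{DLSV}. The main proof, in Section~\ref{sec:2x2}, depends only on Theorem~\ref{th:weyl} and Lemma~\ref{lem:scalar}. A small example is given in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Variational Data Assimilation}\label{sec:da}

\subsection{Weak constraint 4D-Var}

The unknowns are states $x_0,\dots,x_N\in\mathbb{R}^n$ at times $t_0<\dots<t_N$. They are chosen to minimise a sum of squared misfits to a background state, to the model equations and to the observations. The misfits are weighted by the inverses of the error covariance matrices $B$, $Q_i$ and $R_i$, respectively. We set $m=(N+1)n$ and let $p\ge1$ be the total number of observations.

\subsection{Incremental formulation}

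Let $M_i$ and $H_i$ be the linearised model and observation operators at time $t_i$. A Gauss--Newton step $\delta\mathbf{x}\in\mathbb{R}^m$ minimises
\[
\tfrac12\|\bL\,\delta\mathbf{x}-\mathbf{b}\|^2_{\bD^{-1}}
+\tfrac12\|\bH\,\delta\mathbf{x}-\mathbf{d}\|^2_{\bR^{-1}},
\]
where $\mathbf{b}$ and $\mathbf{d}$ hold the current misfits, $\|z\|_W^2=z^TWz$, and
\[
\bL=\begin{pmatrix}I\\-M_0&I\\&\ddots&\ddots\\&&-M_{N-1}&I\end{pmatrix},
\qquad
\begin{aligned}
\bD&=\operatorname{diag}(B,Q_1,\dots,Q_N),\\
\bR&=\operatorname{diag}(R_0,\dots,R_N),\\
\bH&=\operatorname{diag}(H_0,\dots,H_N).
\end{aligned}
\]
With $\bC=\bH^T\bR^{-1}\bH$, the three forms of the optimality conditions have the coefficient matrices
\[
\A_3=\begin{pmatrix}\bD&0&\bL\\0&\bR&\bH\\\bL^T&\bH^T&0\end{pmatrix},\qquad
\A_2=\begin{pmatrix}\bD&\bL\\\bL^T&-\bC\end{pmatrix},\qquad
\A_1=\bL^T\bD^{-1}\bL+\bC .
\]
All our results are proved under the following standing assumptions, which hold in the setting of \cite{DLSV}:
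\begin{quote}
$\bD\in\mathbb{R}^{m\times m}$ and $\bR\in\mathbb{R}^{p\times p}$ are symmetric positive definite, $\bL\in\mathbb{R}^{m\times m}$ is nonsingular, and $\bH\in\mathbb{R}^{p\times m}$ is arbitrary.
\end{quote}

By \emph{adding observations} we mean appending rows to $\bH$ and extending $\bR$ to a symmetric positive definite matrix with leading block $\bR$, while $\bD$ and $\bL$ stay fixed. Listing the new observations last is only a permutation and affects none of the spectra. Quantities for the enlarged problem carry a hat.

\section{Eigenvalues of the saddle point formulations}\label{sec:eig}

\subsection{Preliminaries}

For real symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\lambda_k(X)$ is the $k$-th largest eigenvalue of $X$. We recall two textbook results. The second is used only for Theorem~\ref{th:3change}.

\begin{theorem}[Weyl's monotonicity theorem, see Section~4.3 of \cite{HJ}]\label{th:weyl}
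If $X\preceq Y$ are symmetric of order $d$, then $\lambda_k(X)\le\lambda_k(Y)$ for $k=1,\dots,d$.
\end{theorem}

\begin{proof}
The span of the first $k$ eigenvectors of $X$ and that of the last $d-k+1$ eigenvectors of $Y$ share a unit vector $x$. Then $\lambda_k(X)\le x^TXx\le x^TYx\le\lambda_k(Y)$.
\end{proof}

\begin{theorem}[Cauchy's interlacing theorem, see Section~4.3 of \cite{HJ}]\label{th:cauchy}
If $X$ is a principal submatrix of order $d$ of a symmetric matrix $Y$ of order $d+1$, then $\lambda_{k+1}(Y)\le\lambda_k(X)\le\lambda_k(Y)$ for $k=1,\dots,d$.
\end{theorem}

The eigenvalues of $\left(\begin{smallmatrix}a&\omega\\\omega&-c\end{smallmatrix}\right)$ are
\[
f_\pm(a,c,\omega)=\tfrac12\Big(a-c\pm\sqrt{(a+c)^2+4\omega^2}\Big).
\]
The block version of this formula is well known (cf.\ \cite{Saunders}).

\begin{lemma}\label{lem:scalar}
Let $a>0$ and $c\ge0$, and let $F\in\mathbb{R}^{q\times m}$, $q\ge m$, have singular values $\omega_1\ge\dots\ge\omega_m>0$. The eigenvalues of
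\[
K_F(a,c)=\begin{pmatrix}aI&F\\F^T&-cI\end{pmatrix}
\]
are, from largest to smallest,
\[
f_+(a,c,\omega_1),\dots,f_+(a,c,\omega_m),\quad
\underbrace{a,\dots,a}_{q-m},\quad
f_-(a,c,\omega_m),\dots,f_-(a,c,\omega_1).
\]
The first $q$ are positive and the last $m$ are negative.
\end{lemma}

\begin{proof}
In bases of left and right singular vectors of $F$, the matrix splits into the blocks $\left(\begin{smallmatrix}a&\omega_i\\\omega_i&-c\end{smallmatrix}\right)$ and $aI_{q-m}$. The square root in $f_\pm$ increases with $\omega$ and exceeds $a+c$, so $f_+>a$ and $f_-<-c$. This gives the order and the signs.
\end{proof}

The next lemma is needed only when observations are added. It is a form of a standard inequality for inverses of principal submatrices (see Section~7.7 of \cite{HJ}).

\begin{lemma}\label{lem:obs}
When observations are added, $\bC\preceq\widehat{\bC}$.
\end{lemma}

\begin{proof}
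Completing the square gives $v^T\bC v=\max_y\,(2y^T\bH v-y^T\bR y)$. This is the corresponding maximum for $v^T\widehat{\bC}v$, restricted to vectors whose new entries are zero.
\end{proof}

\subsection*{Notation}

We put $\bE=\left(\begin{smallmatrix}\bL\\\bH\end{smallmatrix}\right)$ and keep the symbols of \cite{DLSV}, which are listed in Table~\ref{tab:notation}. Each family is numbered from largest to smallest, and its extremes carry the subscripts $\max$ and $\min$. We also set $\tau_{\min}=\min\{\psi_{\min},\rho_{\min}\}$ and $\tau_{\max}=\max\{\psi_{\max},\rho_{\max}\}$. As $\bL$ is nonsingular, $\sigma_{\min}>0$ and $\theta_{\min}^2=\lambda_m(\bL^T\bL+\bH^T\bH)>0$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c|c}
Matrix&$\A_3$&$\A_2$&$\bD$&$\bC$&$\bR$\\\hline
Eigenvalues&$\gamma_i$&$\zeta_i$&$\psi_i$&$\nu_i$&$\rho_i$
\end{tabular}
\qquad\qquad
\begin{tabular}{l|c|c}
Matrix&$\bE$&$\bL$\\\hline
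Singular values&$\theta_i$&$\sigma_i$
\end{tabular}
\caption{Symbols used in the bounds.}\label{tab:notation}
\end{table}

\subsection{Bounds for the $3\times3$ block formulation}

Since $\tau_{\min}I\preceq\operatorname{diag}(\bD,\bR)\preceq\tau_{\max}I$, we have
\begin{equation}\label{eq:sandwich3}
K_{\bE}(\tau_{\min},0)\preceq\A_3\preceq K_{\bE}(\tau_{\max},0).
\end{equation}
By Lemma~\ref{lem:scalar}, both outer matrices have $m+p$ positive and $m$ negative eigenvalues. By Theorem~\ref{th:weyl}, so does $\A_3$. For completeness we include the interlacing argument of \cite{DLSV}.

\begin{theorem}\label{th:3change}
When observations are added, the largest eigenvalue of $\A_3$ cannot decrease. Its smallest positive eigenvalue and its $m$ negative eigenvalues, taken in order, cannot increase.
\end{theorem}

\begin{proof}
It suffices to add one observation. Then $\A_3$ is a principal submatrix of $\widehat{\A}_3$, and Theorem~\ref{th:cauchy} gives $\widehat\gamma_1\ge\gamma_1$ and $\widehat\gamma_{m+p+1+j}\le\gamma_{m+p+j}$ for $j=0,\dots,m$.
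\end{proof}

The comparison \eqref{eq:sandwich3} also yields the intervals of Rusten and Winther \cite{RW}.

\begin{theorem}\label{th:3bounds}
The negative and positive eigenvalues of $\A_3$ belong, respectively, to
\[
\big[f_-(\tau_{\min},0,\theta_{\max}),\ f_-(\tau_{\max},0,\theta_{\min})\big]
\quad\text{and}\quad
\big[\tau_{\min},\ f_+(\tau_{\max},0,\theta_{\max})\big].
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:weyl} to \eqref{eq:sandwich3} with $k=2m+p$, $m+p+1$, $m+p$ and $1$, and read off the four endpoints from Lemma~\ref{lem:scalar}.
\end{proof}

\subsection{Bounds for the $2\times2$ block formulation}\label{sec:2x2}

Since $\psi_{\min}I\preceq\bD\preceq\psi_{\max}I$ and $\nu_{\min}I\preceq\bC\preceq\nu_{\max}I$, we have
\begin{equation}\label{eq:sandwich2}
K_{\bL}(\psi_{\min},\nu_{\max})\preceq\A_2\preceq K_{\bL}(\psi_{\max},\nu_{\min}).
\end{equation}
By Lemma~\ref{lem:scalar} and Theorem~\ref{th:weyl}, the eigenvalues $\zeta_1,\dots,\zeta_m$ are positive and $\zeta_{m+1},\dots,\zeta_{2m}$ are negative. The following result is stated in \cite{DLSV} for diagonal $\bR$ and the extreme eigenvalues of each sign.

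\begin{theorem}\label{th:2change}
When observations are added, with correlated errors or not, $\widehat\zeta_k\le\zeta_k$ for every $k$. Thus a positive eigenvalue of $\A_2$ can only move towards zero, and a negative one can only move away from it.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:obs} gives $\widehat{\A}_2\preceq\A_2$. Apply Theorem~\ref{th:weyl}.
\end{proof}

We now come to the main theorem.

\begin{theorem}[Theorem~6 of \cite{DLSV}]\label{th:main}
Let
\[
\beta_1=f_-(\psi_{\max},\nu_{\min},\sigma_{\min}),\qquad
\beta_2=-\theta_{\min}^2/\rho_{\max},\qquad
\beta_3=f_-(\psi_{\max},0,\theta_{\min}).
\]
Every negative eigenvalue of $\A_2$ belongs to
\[
I_-=\big[f_-(\psi_{\min},\nu_{\max},\sigma_{\max}),\ \min\{\beta_1,\max\{\beta_2,\beta_3\}\}\big],
\]
and every positive eigenvalue belongs to
\[
I_+=\big[f_+(\psi_{\min},\nu_{\max},\sigma_{\min}),\ f_+(\psi_{\max},\nu_{\min},\sigma_{\max})\big].
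\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:weyl} to \eqref{eq:sandwich2}. By Lemma~\ref{lem:scalar},
\begin{align*}
\zeta_1&\le f_+(\psi_{\max},\nu_{\min},\sigma_{\max}),&
\zeta_m&\ge f_+(\psi_{\min},\nu_{\max},\sigma_{\min}),\\
\zeta_{m+1}&\le f_-(\psi_{\max},\nu_{\min},\sigma_{\min})=\beta_1,&
\zeta_{2m}&\ge f_-(\psi_{\min},\nu_{\max},\sigma_{\max}).
\end{align*}
It remains to show that $\zeta_{m+1}\le-t$, where $t=\min\{|\beta_2|,|\beta_3|\}>0$. Put $s=\theta_{\min}^2/t$. Then
\begin{equation}\label{eq:s}
s\ge\theta_{\min}^2/|\beta_2|=\rho_{\max}
\qquad\text{and}\qquad
s\ge\theta_{\min}^2/|\beta_3|=\psi_{\max}+|\beta_3|\ge\psi_{\max}+t,
\end{equation}
where we used $\beta_3^2-\psi_{\max}\beta_3=\theta_{\min}^2$. Hence
\[
tI=s^{-1}\theta_{\min}^2I\preceq s^{-1}(\bL^T\bL+\bH^T\bH)\preceq s^{-1}\bL^T\bL+\bC
\qquad\text{and}\qquad
\bD+tI\preceq sI .
\]
These inequalities bound the two diagonal blocks of $\A_2+tI$, so
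\begin{equation}\label{eq:rank}
\A_2+tI\preceq
\begin{pmatrix}sI&\bL\\\bL^T&s^{-1}\bL^T\bL\end{pmatrix}
=\frac1s\begin{pmatrix}sI\\\bL^T\end{pmatrix}\begin{pmatrix}sI&\bL\end{pmatrix}.
\end{equation}
The right-hand side is positive semidefinite of rank $m$, so its $(m+1)$-th eigenvalue is zero. Theorem~\ref{th:weyl} gives $\zeta_{m+1}+t\le0$.
\end{proof}

The proof explains the form of the bound $\max\{\beta_2,\beta_3\}$. The single number $s=\theta_{\min}^2/t$ has to dominate both $\bR$ and $\bD+tI$. The first requirement is $t\le|\beta_2|$ and the second is $t\le|\beta_3|$.

The other four bounds are eigenvalues of the outer matrices in \eqref{eq:sandwich2}, which shows how they depend on the observations. In \cite{DLSV} this dependence is left undecided for $I_+$, and is established for the lower endpoint of $I_-$ when $\bR$ is diagonal.

\begin{cor}\label{cor:ends}
When observations are added, none of the following can increase: the two endpoints of $I_+$, the lower endpoint of $I_-$, and $\beta_1$.
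\end{cor}

\begin{proof}
By Lemma~\ref{lem:obs} and Theorem~\ref{th:weyl}, neither $\nu_{\min}$ nor $\nu_{\max}$ decreases. The outer matrices in \eqref{eq:sandwich2} can therefore only decrease in the order $\preceq$, and Theorem~\ref{th:weyl} applies again.
\end{proof}

\subsection{Bounds for the $1\times1$ block formulation}

The first result for $\A_1$ is proved in \cite{DLSV} for diagonal $\bR$.

\begin{theorem}\label{th:1change}
When observations are added, with correlated errors or not, $\lambda_k(\widehat{\A}_1)\ge\lambda_k(\A_1)$ for every $k$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:obs} gives $\A_1\preceq\widehat{\A}_1$. Apply Theorem~\ref{th:weyl}.
\end{proof}

The second is the Rayleigh quotient estimate of \cite{DLSV}, written as a comparison.

\begin{theorem}\label{th:1bounds}
The spectrum of $\A_1$ is contained in $[\theta_{\min}^2/\tau_{\max},\ \theta_{\max}^2/\tau_{\min}]$.
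\end{theorem}

\begin{proof}
We have $\A_1=\bE^T\operatorname{diag}(\bD,\bR)^{-1}\bE$, so $\tau_{\max}^{-1}\bE^T\bE\preceq\A_1\preceq\tau_{\min}^{-1}\bE^T\bE$. Apply Theorem~\ref{th:weyl}.
\end{proof}

\section{Numerical Example}\label{sec:example}

We illustrate the results for $\A_2$ on a problem that can be checked by hand. Take $n=N=1$, $M_0=3/2$ and $\bD=2I$, so that $\sigma_{\max}=2$ and $\sigma_{\min}=1/2$. Consider three nested networks of direct observations with unit error variance:
\begin{itemize}
\item[a)] one observation at $t_1$, for which $\bC=\operatorname{diag}(0,1)$;
\item[b)] one observation at each of $t_0$ and $t_1$, for which $\bC=I$;
\item[c)] two observations at each time, with error correlation $1/3$ within each pair, for which $\bC=\frac32I$.
\end{itemize}
For network a), the eigenvalues are the roots of $4\zeta^4-12\zeta^3-17\zeta^2+37\zeta+30$. For networks b) and c), equality holds in \eqref{eq:sandwich2}, so Lemma~\ref{lem:scalar} gives the eigenvalues and all four endpoints are attained. The values are shown in Table~\ref{tab:example}.

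\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Network&$I_-$&$\zeta_4,\ \zeta_3$&$I_+$&$\zeta_2,\ \zeta_1$\\\hline
a)&$[-2.00,\,-0.41]$&$-1.56,\ -0.72$&$[2.08,\,3.24]$&$2.09,\ 3.19$\\
b)&$[-2.00,\,-1.08]$&$-2.00,\ -1.08$&$[2.08,\,3.00]$&$2.08,\ 3.00$\\
c)&$[-2.41,\,-1.57]$&$-2.41,\ -1.57$&$[2.07,\,2.91]$&$2.07,\ 2.91$\\\hline
\end{tabular}
\caption{The intervals of Theorem~\ref{th:main} and the spectrum of $\A_2$, to two decimal places.}\label{tab:example}
\end{table}

In network a) we have $\theta_{\min}=1$, and the comparison \eqref{eq:rank} improves the bound $\beta_1\approx-0.12$ to $\beta_3=1-\sqrt2$. Every eigenvalue decreases down the table, in agreement with Theorem~\ref{th:2change}. This includes the last step, where $\bR$ is no longer diagonal.

\section{Conclusions}\label{sec:concl}

For positive definite covariance matrices, the spectral intervals obtained in \cite{DLSV} for the $2\times2$ block matrix follow from Weyl's theorem and the comparisons \eqref{eq:sandwich2} and \eqref{eq:rank}. The only scalar calculations are the eigenvalues of a matrix of order two and the line \eqref{eq:s}. The same principle gives the intervals for the other two formulations. Combined with Lemma~\ref{lem:obs}, it shows that the eigenvalues of $\A_2$ and $\A_1$ move monotonically as observations are added, even when their errors are correlated.

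\end{document}
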